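# A Covering Bound Leads to a Simpler Proof: on Localized Rademacher Complexity in Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the localized Rademacher complexity theorem of *Distributionally Robust Optimization Leads to Better Generalization: on SGD and Beyond*. By testing the weight set at a single vector, we show that the bound in that theorem is never smaller than an elementary covering bound. The proof is self-contained and needs no concentration inequality for the robust loss. It covers every weight set allowed in the original statement, including sets with negative weights. The conclusion holds for every sample, rather than with high probability, and it improves by a factor of two for samples of size at least two.

## 1 Introduction

A supervised learner chooses a parameter $\theta\in\Theta$ from an i.i.d. sample $S=(z_1,\dots,z_m)$, usually by minimizing the average of the losses $\ell(z_i,\theta)$. Distributionally robust optimization (DRO) lets an adversary reweight the sample first. Given a weight set $\mathcal P\subset\mathbb R^m$, the objective becomes the **robust loss**

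$$\widehat R_{S,\mathcal P}(\theta)\triangleq\sup_{\boldsymbol p\in\mathcal P}\widehat R_{S,\boldsymbol p}(\theta),\qquad \widehat R_{S,\boldsymbol p}(\theta)\triangleq\sum_{i=1}^m p_i\,\ell(z_i,\theta).$$

The paper named in the abstract, cited below as [SB], studies how this objective affects generalization. Its Theorem 5 bounds the Rademacher complexity of the parameters whose expected robust loss is small. Although [SB] does not label a main theorem, this is the result it offers as evidence that robustness reduces complexity, and we treat it as the main one.

The bound is a product of two factors. The first involves the reciprocal of the inradius of $\mathrm{conv}(\mathcal P)$, and the second involves norms of $\mathcal P$. Our observation is that these norms are always large enough to cancel the inradius. What remains can be proved directly for a fixed sample. This gives the following contributions:

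- We prove the theorem in full from one exponential moment calculation and one explicit weight vector.
- We remove the exceptional event of probability $\delta$, and we halve the bound when $m\ge2$.
- We show that the bound cannot improve on the ordinary covering bound for the same hypothesis set.

## 2 Related Work

Ben-Tal et al. (2013) studied optimization under uncertain probability weights. Duchi & Namkoong (2019) related DRO over a $\chi^2$ ball to variance regularization, with guarantees in terms of covering numbers and localized complexities. Kawaguchi & Lu (2020) proved a generalization bound for a loss whose weights depend on the ranks of the examples. More recently, Futami & Fujisawa (2026) obtained information-theoretic bounds for a family of objectives that includes DRO. For the theorem considered here, the only earlier proof we know is in Appendix B of [SB].

Rademacher complexity and its localized versions are standard tools of learning theory (Bartlett & Mendelson, 2002; Bartlett, Bousquet & Mendelson, 2002). The covering estimate we use is also standard. It combines discretization with the exponential moment argument behind the finite class lemma of Massart (2000). A version appears in [SB] as the first inequality of Theorem 4, but it is not compared there with Theorem 5. We prove the estimate in full and claim no novelty for it. Our contribution is the comparison.

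## 3 Notation and Preliminaries

We work in the setting of [SB]. The loss takes values in $[0,1]$. Write $\Sigma=\{\boldsymbol p\in\mathbb R^m:\sum_i p_i=1\}$ and $\boldsymbol p_0=(\frac1m,\dots,\frac1m)^\top$. The weight set $\mathcal P\subset\Sigma$ is nonempty, compact, and invariant under permutations of the coordinates. Its vectors may have negative entries.

Averaging all permutations of any $\boldsymbol p\in\mathcal P$ gives $\boldsymbol p_0$. Hence $\boldsymbol p_0\in\mathrm{conv}(\mathcal P)$, and

$$\widehat R_{S,\mathcal P}(\theta)\ge\widehat R_{S,\boldsymbol p_0}(\theta)\ge0.\tag{1}$$

Let $\|\mathcal P\|_\infty=\max_{\boldsymbol p\in\mathcal P}\|\boldsymbol p\|_\infty$, and let $\|\mathcal P\|_0$ be the largest support size of a vector in $\mathcal P$.

**Definition 1.** *The inradius $\rho=\mathrm{rad}_\infty(\mathrm{conv}(\mathcal P))$ is the largest $t\in[0,\infty]$ such that every $\boldsymbol q\in\Sigma$ with $\|\boldsymbol q-\boldsymbol p_0\|_\infty\le t$ belongs to $\mathrm{conv}(\mathcal P)$.*

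**Definition 2.** *Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. The empirical Rademacher complexity of a nonempty set $A\subset\Theta$ is*

$$\widehat{\mathscr R}_S(A)=\mathbb E_{\boldsymbol\sigma}\sup_{\theta\in A}\frac1m\sum_{i=1}^m\sigma_i\,\ell(z_i,\theta).$$

An $\epsilon$-net of $A$ is a set of parameters that has a member within distance $\epsilon$ of each point of $A$. The covering number $\mathcal N(A,\epsilon)$ is the least size of such a net. Nets and Lipschitz constants refer to the same norm. We use the conventions $1/0=\infty$ and $1/\infty=0$.

## 4 Theoretical Analysis

### 4.1 Localized Rademacher Complexity

The following theorem inserts a covering bound between the two sides of the inequality in [SB].

**Theorem 1.** *Let $\ell(z,\cdot)$ be $L$-Lipschitz for every $z$, and suppose that*

$$\Theta_c=\left\{\theta:\ \mathbb E_S\widehat R_{S,\mathcal P}(\theta)\le c,\ \|\theta\|_2<r\right\}$$

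*is nonempty. For $\epsilon>0$ and $0<\delta<1$, put $N=\mathcal N(\Theta_c,\epsilon)$ and*

$$U=\frac1{\sqrt m}\left(1+\frac4{\sqrt m\,\rho}\right)\left(c+\epsilon\|\mathcal P\|_0\|\mathcal P\|_\infty L+\|\mathcal P\|_\infty\sqrt{\frac m2\log\frac N\delta}\right).$$

*Then every sample $S$ of size $m$ satisfies*

$$\widehat{\mathscr R}_S(\Theta_c)\ \le\ \epsilon L+\sqrt{\frac{\log N}{2m}}\ \le\ U.\tag{2}$$

*If $m\ge2$, then $U$ may be replaced by $U/2$.*

Theorem 5 of [SB] asserts that $\widehat{\mathscr R}_S(\Theta_c)\le U$ with probability at least $1-\delta$, so it follows with the same hypotheses and constants.

The second inequality in (2) comes from one vector. Starting at $\boldsymbol p_0$, raise half of the coordinates by $\rho$ and lower equally many by $\rho$. The result lies in $\mathrm{conv}(\mathcal P)$, which forces $\|\mathcal P\|_\infty\ge\rho$ and $\|\mathcal P\|_0\|\mathcal P\|_\infty\ge m\rho/2$. Substituting these estimates into $U$ cancels $\rho$. Appendices A and B contain the complete proof.

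### 4.2 Comparison with the Original Proof

The proof in [SB] has four stages:

1. It establishes bounded differences for the robust loss, and applies McDiarmid's inequality and a union bound on a net.
2. It proves that the robust loss is Lipschitz, in order to pass from the net to $\Theta_c$.
3. It writes each of the $2^m$ sign vectors as a linear combination of $\boldsymbol p_0$ and a point of $\mathrm{conv}(\mathcal P)$, and estimates the coefficients.
4. It bounds the resulting signed sums by the robust loss, using its Lemmas 1 and 2, and applies a second moment estimate to the average sign.

Our proof keeps the net but applies it to a linear sum of independent signs. The exponential moment of this sum factors exactly, and its Lipschitz constant is simply $L$. Thus we need neither McDiarmid's inequality nor any regularity of the robust loss. Stages 3 and 4 are replaced by the single test vector above. The only property of the robust loss that we use is its nonnegativity (1).

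## 5 Discussion and Conclusion

In this paper we have derived the localized complexity theorem of [SB] from a calculation on a fixed sample. The derivation also affects how the theorem should be read. Enlarging $\mathcal P$ can decrease $U$, but never below the middle term of (2), which depends on $\mathcal P$ only through $\Theta_c$. Any gain that the theorem certifies over the ordinary covering bound must therefore come from a smaller covering number of $\Theta_c$.

This limitation concerns the stated bound and does not count against DRO as a method. Estimating how quickly $\mathcal N(\Theta_c,\epsilon)$ decreases as $\mathcal P$ grows would be one way to quantify the benefit of robustness for a particular model. Appendix C comments on the remaining theorems of [SB] and is independent of our main proof.

## References

[SB] *Distributionally Robust Optimization Leads to Better Generalization: on SGD and Beyond.* Manuscript; our copy lists no authors.

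P. L. Bartlett, S. Boucheron, and G. Lugosi. Model selection and error estimation. *Machine Learning*, 48, 2002.

P. L. Bartlett, O. Bousquet, and S. Mendelson. Localized Rademacher complexities. In *COLT*, 2002.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3, 2002.

A. Ben-Tal, D. den Hertog, A. De Waegenaere, B. Melenberg, and G. Rennen. Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*, 59, 2013.

W. G. Cochran. *Sampling Techniques*, third edition. Wiley, 1977.

J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *JMLR*, 20, 2019. arXiv:1610.02581.

F. Futami and M. Fujisawa. Information-theoretic generalization for set-input optimization-valued objectives. arXiv:2611.10362, 2026.

K. Kawaguchi and H. Lu. Ordered SGD: a new stochastic optimization framework for empirical risk minimization. In *AISTATS*, 2020. arXiv:1907.04371.

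P. Massart. Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse*, 9, 2000.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

## A Some Properties of the Weight Set

**Lemma 1.** *If $m\ge2$, then $\|\mathcal P\|_\infty\ge\rho$ and $\|\mathcal P\|_0\|\mathcal P\|_\infty\ge m\rho/2$.*

*Proof.* Since $\mathcal P$ is bounded, $\rho$ is finite. Let $\boldsymbol u=(1,-1,1,-1,\dots)^\top$, with the last entry set to $0$ if $m$ is odd. Its entries sum to zero, so $\boldsymbol q=\boldsymbol p_0+\rho\boldsymbol u\in\mathrm{conv}(\mathcal P)$. By convexity of norms,

$$\rho\le q_1\le\|\boldsymbol q\|_\infty\le\|\mathcal P\|_\infty$$

and

$$\frac{m\rho}2\le2\left\lfloor\frac m2\right\rfloor\rho=\boldsymbol u^\top\boldsymbol q\le\|\boldsymbol q\|_1\le\max_{\boldsymbol p\in\mathcal P}\|\boldsymbol p\|_1\le\|\mathcal P\|_0\|\mathcal P\|_\infty.\qquad\square$$

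## B Proof of the Theorem

**Theorem 1** (restated). *Under the hypotheses of Section 4.1, every sample satisfies $\widehat{\mathscr R}_S(\Theta_c)\le\epsilon L+\sqrt{\log N/(2m)}\le U$. For $m\ge2$, the same holds with $U/2$ in place of $U$.*

*Proof.* We may assume that $N<\infty$. Fix $S$ and an $\epsilon$-net $\theta_1,\dots,\theta_N$ of $\Theta_c$, and put

$$X_\theta=\frac1m\sum_{i=1}^m\sigma_i\left(\ell(z_i,\theta)-\frac12\right),\qquad M=\mathbb E_{\boldsymbol\sigma}\max_{j\le N}X_{\theta_j}.$$

The subtracted term $\frac1{2m}\sum_i\sigma_i$ has mean zero and does not depend on $\theta$. Since $X_\theta$ is $L$-Lipschitz in $\theta$,

$$\widehat{\mathscr R}_S(\Theta_c)=\mathbb E_{\boldsymbol\sigma}\sup_{\theta\in\Theta_c}X_\theta\le\epsilon L+M.$$

For $t>0$, Jensen's inequality, independence of the signs, and $\cosh x\le e^{x^2/2}$ give

$$e^{tM}\le\sum_{j=1}^N\mathbb E_{\boldsymbol\sigma}e^{tX_{\theta_j}}=\sum_{j=1}^N\prod_{i=1}^m\cosh\left(\frac tm\Big(\ell(z_i,\theta_j)-\frac12\Big)\right)\le Ne^{t^2/(8m)}.$$

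Thus $M\le\inf_{t>0}\left(\frac{\log N}t+\frac t{8m}\right)=\sqrt{\frac{\log N}{2m}}$, which proves the first inequality.

For the second, note that $c\ge0$ by (1), because $\Theta_c$ is nonempty. Suppose that $m\ge2$ and $\rho>0$. Discarding nonnegative terms of $U$ and applying Lemma 1, we obtain

$$U\ge\frac4{m\rho}\left(\epsilon L\,\frac{m\rho}2+\rho\sqrt{\frac m2\log N}\right)=2\epsilon L+4\sqrt{\frac{\log N}{2m}}.$$

This is at least twice the middle term of (2).

Two degenerate cases remain. If $\rho=0$, then $U=\infty$. If $m=1$, then $\mathcal P=\{1\}$ and $\rho=\infty$, so $U=c+\epsilon L+\sqrt{\frac12\log(N/\delta)}$. The second inequality holds in both cases. $\square$

## C Remarks on the Other Theorems

Theorems 1–3 of [SB] also admit short proofs by standard devices, which we record here. We then point out an error in its Theorem 4.

**The mini-batch identity ([SB], Theorem 1).** This is the variance formula for sampling without replacement (Cochran, 1977). Let $m\ge2$, let $g_i=\nabla_\theta\ell(z_i,\theta)$ have average $\bar g$, and put

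$$h_i=g_i-\bar g,\qquad v=\frac1m\sum_i\|h_i\|_2^2=\frac1m\sum_i\|g_i\|_2^2-\|\bar g\|_2^2.$$

For a uniform random permutation $\pi$, symmetry gives

$$\mathbb E\Big\|\sum_{i\le k}h_{\pi(i)}\Big\|_2^2=kv+k(k-1)\gamma,\qquad\gamma=\mathbb E\langle h_{\pi(1)},h_{\pi(2)}\rangle.$$

The left side vanishes at $k=m$, so $\gamma=-v/(m-1)$. Since $\mathbb Eh_{\pi(i)}=0$, the average gradient of a random batch of size $k$ has expected squared norm $\|\bar g\|_2^2+\frac{m-k}{k(m-1)}v$, which is the asserted identity.

**The robust loss on a stable ball ([SB], Theorem 2).** Let $\mathcal P(k)$ consist of the uniform weights on $k$-element subsets of the sample, and let $\mathcal B$ be a closed Euclidean ball of radius $B$. The hypotheses of that theorem include an $L$-Lipschitz loss and

$$\min_{\mathcal B}\widehat R_{S,\boldsymbol p}\le\min_{\mathcal B}\widehat R_{S,\boldsymbol p_0}+\delta\qquad\text{for all }\boldsymbol p\in\mathcal P(k).$$

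Each such $\widehat R_{S,\boldsymbol p}$ is $L$-Lipschitz, so it varies by at most $2LB$ on $\mathcal B$. Therefore

$$\widehat R_{S,\mathcal P(k)}(\theta)\le\min_{\mathcal B}\widehat R_{S,\boldsymbol p_0}+2LB+\delta\qquad\text{for all }\theta\in\mathcal B.$$

This is the asserted bound without its additional nonnegative term $2B^2/(\mu\eta^2)$. Neither strong convexity nor the assumptions on SGD are needed.

**The generalization guarantee ([SB], Theorem 3).** One concentration step suffices if it is applied to the deviation and the penalty together, a device used by Bartlett, Boucheron & Lugosi (2002). Put $b=\|\mathcal P\|_\infty$ and

$$\widehat{\mathscr R}_S(\Theta,\mathcal P)=\mathbb E_{\boldsymbol\sigma}\sup_{\theta,\boldsymbol p}\sum_i\sigma_ip_i\ell(z_i,\theta),\qquad \Phi(S)=\sup_\theta\left[\mathbb E_{S'}\widehat R_{S',\mathcal P}(\theta)-\widehat R_{S,\mathcal P}(\theta)\right],$$

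where $S'$ is an independent copy of $S$. Exchanging $z_i$ and $z_i'$ preserves the joint law, so the usual symmetrization, as in [SB], gives

$$\mathbb E\Phi\le\mathbb E\sup_{\theta,\boldsymbol p}\sum_ip_i\big(\ell(z_i',\theta)-\ell(z_i,\theta)\big)=\mathbb E\sup_{\theta,\boldsymbol p}\sum_i\sigma_ip_i\big(\ell(z_i',\theta)-\ell(z_i,\theta)\big)\le2\,\mathbb E\widehat{\mathscr R}_S(\Theta,\mathcal P).$$

Thus $F(S)=\Phi(S)-2\widehat{\mathscr R}_S(\Theta,\mathcal P)$ has $\mathbb EF\le0$. Replacing one example changes each sum $\sum_i\pm p_i\ell(z_i,\theta)$ by at most $b$, and hence changes $F$ by at most $3b$.

The inequality of McDiarmid (1989) states that if a function of $m$ independent variables changes by at most $a$ when any one variable is replaced, then with probability at least $1-\delta$ it exceeds its mean by at most $a\sqrt{\frac m2\log\frac1\delta}$. So for $0<\delta<1$, with probability at least $1-\delta$,

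$$\Phi(S)\le2\widehat{\mathscr R}_S(\Theta,\mathcal P)+3\|\mathcal P\|_\infty\sqrt{\frac m2\log\frac1\delta}.$$

This is the asserted guarantee, with $\log(1/\delta)$ in place of $\log(2/\delta)$.

**The robust covering bound ([SB], Theorem 4).** The second inequality of that theorem, numbered (4) there, is false as stated. Take $m=100$, $\ell\equiv1$ and $\mathcal P=\mathcal P(1)$. Its left side is

$$\widehat{\mathscr R}_S(\Theta,\mathcal P)=\mathbb E\max_i\sigma_i=1-2^{-99}.$$

The set being covered has $100$ points, and $\max_{\boldsymbol p\in\mathcal P}\|\boldsymbol p-\boldsymbol p_0\|_2<1$. As $\epsilon\to0$, the right side therefore tends to a value below $2\sqrt{2\log(100)/100}<0.61$. Neither our proof of Theorem 1 nor the original proof of Theorem 5 in [SB] uses this inequality.
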